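# Local Minima at the Optimal Rate for Non-convex Non-smooth Regularized Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse and quantized models are fitted by minimizing an average of $n$ smooth losses plus a separable regularizer that may be non-convex, non-smooth and discontinuous. Existing complexity bounds for this class concern first-order stationary points, which may be saddle points. We give a stochastic proximal method that finds an approximate local minimizer for *every* separable regularizer that is lower semicontinuous and bounded below. It needs no weak convexity, strict complementarity or genericity, and its oracle complexity is polylogarithmic in the dimension. For a fixed curvature tolerance, the complexity is $\tilde O(n+\sqrt n\,L\Delta/\epsilon^2)$, the same as for first-order stationarity. We also prove that this rate is optimal among all randomized algorithms, even for quadratic losses with a known box constraint.

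**Index Terms.** Proximal methods, saddle points, arbitrary sampling, lower bounds.

## I. Introduction

Many estimators for high-dimensional data are defined by
$$\min_{x\in\mathbb R^d}F(x):=f(x)+r(x)=\frac1n\sum_{i=1}^nf_i(x)+\sum_{j=1}^dr_j(x_j),\tag{1}$$
with smooth, possibly non-convex losses $f_i$. Examples of $r$ include the $\ell_p$ penalties ($0\le p\le1$), SCAD, MCP, capped $\ell_1$, quantization penalties and bound constraints.

Xu, Jin and Yang [1] showed that a proximal SARAH method finds a point with $\operatorname{dist}(0,\hat\partial F(x))\le\epsilon$ using $O(n+\sqrt n\,\epsilon^{-2})$ component gradients. Liang et al. [2] extended this to arbitrary sampling and obtained $O(n+\sqrt n\,L\Delta/\epsilon^2)$, where $L$ is the mean smoothness constant and $\Delta$ is the initial gap. They left the escape from saddle points, and convergence to local minima, as an open direction.

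The difficulty is that saddle-escape arguments need negative curvature at one point to persist nearby. In (1), the curvature of $r$ can jump arbitrarily close to the current point, in every coordinate. Neither $r$ nor its Moreau envelope need have a Lipschitz Hessian. Handling the jumps one coordinate at a time costs a factor of $d$, and a general $r_j$ can have infinitely many of them.

### A. Contributions

- **Local minima for all separable regularizers.** We compute an exact local minimizer of $F$ after a linear perturbation of size $\epsilon$ and a quadratic perturbation of size $\gamma$. With $\kappa=L/\gamma$, the oracle complexity is
$$O\Big(n+\frac{\sqrt n\,L\Delta}{\epsilon^2}\Big)+\tilde O\Big(\kappa^3\min\{n,\kappa^2\}\frac{L\Delta}{\epsilon^2}\Big).$$
No regularity constant of $r$ appears. The analysis covers arbitrary sampling.
- **An escape-or-certify procedure.** At any point, it finds either a dimension-independent decrease, up to logarithms, or a small shift after which the second-order condition holds.
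- **A matching lower bound.** Every randomized algorithm needs $\Omega(\sqrt n\,L\Delta/\epsilon^2)$ calls, even for first-order stationarity of quadratic losses on a box. The rate of [1], [2] therefore cannot be improved by assuming higher-order smoothness.

### B. Other related work

**Non-smooth saddle points.** Davis and Drusvyatskiy [3] proved asymptotic saddle avoidance for weakly convex functions. The rates of Davis, Díaz and Drusvyatskiy [4] require weak convexity and a Moreau envelope with Lipschitz Hessian around near-stationary points. Structured sparse penalties without strict complementarity are studied in [5]. For linear constraints, the bound in [6] carries a factor $\min\{d,\#\text{constraints}\}$. For bound constraints, [7] uses a scaled condition that discounts nearly active coordinates. Guan and So [8] obtain dimension-dependent bounds for a condition on Hessians averaged over a neighborhood. Our condition holds at a single point.

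**Lower bounds.** Peng, Tang and Jia [9] proved the $\sqrt n\,\epsilon^{-2}$ bound for general smooth losses with $r=0$. This does not settle the Hessian-Lipschitz case, where $r=0$ permits a $\tilde O(\epsilon^{-7/4})$ rate [10]. Hamaguchi, Marumo and Takeda [11] proved $\Omega(\epsilon^{-2})$ for deterministic algorithms on composite problems with one quadratic loss. Our bound covers randomized algorithms and has the sharp factor $\sqrt n$.

**Borrowed techniques.** We use the forward-backward envelope [12]. Our trace potential is in the spirit of spectral filtering [13], and the alternative it establishes resembles Grothendieck factorization [14]. The lower bound uses adaptive probing of spiked Gaussian matrices [15] and a description-length argument from adaptive data analysis [16].

## II. Preliminaries

**Notations.** The norm $\|\cdot\|$ is Euclidean or spectral, and $\hat\partial$ is the Fréchet subdifferential. The letters $c,C$ denote positive absolute constants. The notation $\tilde O$ hides powers of $\log(2d\kappa L\Delta/\epsilon^2)$.

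### A. Assumptions

**Assumption 1.**

1. Each $f_i$ is $C^2$ and $L_i$-smooth with $L_i>0$, and $\nabla^2f$ is $\rho$-Lipschitz. We write $L=\frac1n\sum_iL_i$.
2. Each $r_j:\mathbb R\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and bounded below.
3. The initial point satisfies $F(x_0)-\inf F\le\Delta$.

The tolerances satisfy $0<\gamma\le L$, $\rho\epsilon\le\gamma^2$ and $\epsilon^2\le L\Delta$. The last two conditions can always be met by decreasing $\epsilon$.

Fix $\eta=1/(48L)$ and a selection $\mathcal P(z)=(\mathcal P_j(z_j))_j$ of $\operatorname{prox}_{\eta r}(z)$. The function
$$h(z)=\max_y\{\langle z,y\rangle-\tfrac12\|y\|^2-\eta r(y)\}$$
is finite, convex and separable, and $\mathcal P(z)\in\partial h(z)$. Each $\mathcal P_j$ is therefore nondecreasing and differentiable almost everywhere.

**Definition 1 (Oracles).** An *IFO call* returns either $(f_i(x),\nabla f_i(x))$ or one Hessian-vector product $\nabla^2f_i(x)w$. A *proximal call* returns $\mathcal P(z)$, $r(\mathcal P(z))$ and those derivatives $\mathcal P_j'(z_j)$ that exist.

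Hessian-vector products and scalar derivatives are additions to the model of [2]. Our lower bound allows both.

**Definition 2.** A point $x$ is an *$(\epsilon,\gamma)$-local minimizer* if there is a vector $\xi$ with $\|\xi\|\le\epsilon$ such that

1. $x$ is a local minimizer of $y\mapsto F(y)-\langle\xi,y\rangle+\frac\gamma2\|y-x\|^2$;
2. $x\in\operatorname{prox}_{\eta r}(x-\eta(\nabla f(x)-\xi))$.

Condition 1 says that $(\xi,-\gamma I)$ is a second-order subjet of $F$ [17], with no remainder term. It implies $\operatorname{dist}(0,\hat\partial F(x))\le\epsilon$. It also implies $\nabla^2F(x)\succeq-\gamma I$ on the coordinates where $r_j$ is $C^2$ near $x_j$.

Condition 2 prevents trivial answers. For $\ell_p$ with $p<1$, the origin is always a local minimizer, but it fails condition 2 when some partial derivative of $f$ is large.

**Lemma 2.1.**

(a) Let $x=\mathcal P(z)$, and let $\Theta$ be diagonal with $\Theta_{jj}>\mathcal P_j'(z_j)$ for all $j$. For all sufficiently small $w$,
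$$\eta r(x+w)\ge\eta r(x)+\langle z-x,w\rangle+\tfrac12w^\top(\Theta^{-1}-I)w.$$

(b) If $s$ has density $1-|s|$ on $[-1,1]$, then
$$\Gamma(z,u):=h(z+u)+h(z-u)-2h(z)\ge\mathbb E\sum_{j:u_j\ne0}\mathcal P_j'(z_j+su_j)u_j^2.$$

Full proofs of all results are in the Appendix.

## III. Sampling Techniques

Let $\mathcal I\subseteq[n]$ be a random set with $p_i=\Pr(i\in\mathcal I)>0$ and $b=\mathbb E|\mathcal I|$. Put $\mathbf P_{ij}=\Pr(i,j\in\mathcal I)$, and choose $v$ with $\mathbf P-pp^\top\preceq\operatorname{Diag}(p\circ v)$. By [18] (see also [2, Lemma D.1]), for any vectors $a_i$, the estimator $\sum_{i\in\mathcal I}a_i/(np_i)$ of their mean is unbiased and has variance at most $\sum_iv_i\|a_i\|^2/(n^2p_i)$. Define
$$Q=\sum_{i=1}^n\frac{v_iL_i^2}{n^2p_i}.$$

**Uniform and independent sampling.** These admit $v_i=\frac{n-b}{n-1}$ and $v_i=1-p_i$, respectively. A full batch admits $v=0$.

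**Hessian sampling.** Let $\ell\ge\log(2d)$. Take $\hat H$ to be the average of $\lceil C\kappa^2\ell\rceil$ independent copies of $(L/L_i)\nabla^2f_i(x)$, with $i$ drawn proportionally to $L_i$. If this number exceeds $n$, take $\hat H=\nabla^2f(x)$. Then $\|\hat H\|\le L$. By the matrix Hoeffding inequality, with probability at least $1-e^{-\ell}$,
$$\|\hat H-\nabla^2f(x)\|\le\gamma/8.\tag{2}$$

## IV. The Escape-or-Certify Procedure

Consider a quadratic loss with Hessian $H$, and let $S=I-\eta H$. By Lemma 2.1(a), the second-order condition holds at $\mathcal P(z')$ if the diagonal Jacobian $J=\mathcal P'(z')$ approximately satisfies $J\preceq S^{-1}$.

Algorithm 1 tries to assemble such a point $z'$ near a given $z$. Each failed escape reveals coordinates at which $\mathcal P_j$ has a smaller slope nearby. Separability allows the findings of different attempts to be combined in one point.

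> **Algorithm 1: Escape-or-Certify**
>
> **Require:** $z$; a symmetric $S$ with $\frac34I\preceq S\preceq\frac54I$; $\alpha\in(0,\frac14]$; $\delta>0$; an integer $\ell$.
>
> Set $J=2I$ and $z'=z$. Throughout, $B=SJS-S$ and $N=I+B/2$.
>
> For each stage $\lambda=1,\frac12,\frac14,\dots$, through the first value $\lambda\le\alpha$, set $k=8\ell/\lambda$ and repeat:
>
> 1. Among $\ell$ fresh standard Gaussian vectors, let $g$ maximize $\|N^kg\|$. Set $w=\delta N^kg/\|N^kg\|$ and $u=Sw$.
> 2. If $w^\top Bw<\frac34\lambda\delta^2$, end the stage.
> 3. If $\Gamma(z,u)-w^\top Sw\ge\frac14\lambda\delta^2$, **return the direction** $w$.
> 4. Draw $s$ with density $1-|s|$ until the slopes $\theta_j=\mathcal P_j'(z_j+su_j)$ satisfy $\sum_j\theta_ju_j^2-w^\top Sw\le\frac12\lambda\delta^2$.
> 5. For every $j$ in $U=\{j:\theta_j\le J_{jj}-\lambda/16\}$, set $J_{jj}=\theta_j$ and $z_j'=z_j+su_j$.
>
> After the last stage, **return the certificate** $z'$.

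**Theorem 4.1 (Guarantee for Escape-or-Certify).** Let $\ell\ge C\log(2d/\alpha)$. With probability at least $1-e^{-\ell/20}$, Algorithm 1 uses $O(\ell^4/\alpha^2)$ proximal calls and products with $S$, and returns one of the following:

- a direction with $\|w\|=\delta$ and $\Gamma(z,Sw)-w^\top Sw\ge\alpha\delta^2/8$;
- a certificate with $\|z'-z\|\le30\ell^{3/2}\delta$ and $\mathcal P'(z')\preceq(1+\frac43\alpha)S^{-1}$.

*Proof Sketch.* Each update lowers $\log\operatorname{tr}N^{2k+1}$ in proportion to $\sum_{j\in U}u_j^2$. Within a stage, this potential has range $O(\ell)$. That bounds both the number of updates and the total displacement, however many coordinates move. ∎

## V. The Local-Minimum ProxSARAH with Arbitrary Sampling

Given a point $x$, a gradient estimate $\mathcal V$ and a Hessian estimate $\hat H$, define
$$H=\hat H+\tfrac\gamma2I,\qquad S=I-\eta H,\qquad\psi(y)=\langle\mathcal V,y-x\rangle+\tfrac12(y-x)^\top H(y-x).$$
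The model is $\Phi=\psi+r$, with forward-backward envelope
$$\mathcal E(a)=\min_y\Big\{\psi(a)+\langle\nabla\psi(a),y-a\rangle+\frac{\|y-a\|^2}{2\eta}+r(y)\Big\}.$$
We use the parameters
$$\ell=\Big\lceil C\log\frac{2d\kappa L\Delta}{\epsilon^2}\Big\rceil,\quad R=\frac{\epsilon}{16\gamma},\quad\tau=\frac{\eta\epsilon}{44},\quad\delta=\frac{\tau}{30\ell^{3/2}},\quad\alpha=\frac{\eta\gamma}{20}.$$

> **Algorithm 2: Model descent**
>
> **Require:** $x,\mathcal V,\hat H$. Set $y=x$. While $\|y-x\|\le R$:
>
> 1. Run Algorithm 1 at $z=y-\eta\nabla\psi(y)$.
> 2. If it returns a direction $w$, let $a\in\{y+w,y-w\}$ minimize $\mathcal E$. Move $y$ to $\mathcal P(a-\eta\nabla\psi(a))$.
> 3. If it returns a certificate $z'$, test whether $\|\mathcal P(z')-y\|\le8\tau$. If so, **return** $y$ and the candidate $\hat x=\mathcal P(z')$. Otherwise set $a=y$ and move $y$ to $\mathcal P(z')$.
>
> **Return** $y$ with no candidate.

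> **Algorithm 3: ProxSARAH-LM**
>
> Set $T=\lceil10^6\gamma\Delta/\epsilon^2\rceil$ and $m=1+\lfloor\gamma^2/(2048Q)\rfloor$, with $m=T$ if $Q=0$. For $t=0,\dots,T-1$:
>
> 1. If $m$ divides $t$, set $\mathcal V_t=\nabla f(x_t)$. Otherwise draw $\mathcal I$ and set $\mathcal V_t=\mathcal V_{t-1}+\sum_{i\in\mathcal I}\frac{\nabla f_i(x_t)-\nabla f_i(x_{t-1})}{np_i}$.
> 2. Sample $\hat H$ at $x_t$. Run Algorithm 2 on $(x_t,\mathcal V_t,\hat H)$, and let $x_{t+1}$ be the returned $y$.
>
> **Return** the candidate of a uniformly random iteration, or fail if it has none.

### A. Unified analysis of ProxSARAH-LM

In the next two lemmas, $e=\nabla f(x)-\mathcal V$. We assume that (2) holds and that each call to Algorithm 1 meets the conclusion of Theorem 4.1.

**Lemma 5.1.** Let $G=\alpha\delta^2/(16\eta)$. After any number $K$ of moves of Algorithm 2,
$$F(y)\le F(x)-KG-\frac\gamma{64}\|y-x\|^2+\frac{16}\gamma\|e\|^2.$$

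**Lemma 5.2.** If $\|e\|\le\epsilon/2$, any returned candidate is an $(\epsilon,\gamma)$-local minimizer.

**Theorem 5.3 (Complexity for ProxSARAH-LM).** Under Assumption 1, with probability at least $9/10$, Algorithm 3 returns an $(\epsilon,\gamma)$-local minimizer using
$$O\Big(n+\Big(b\gamma+\frac{nQ}\gamma\Big)\frac\Delta{\epsilon^2}\Big)+O\Big(\ell^8\kappa^3\min\{n,\kappa^2\}\frac{L\Delta}{\epsilon^2}\Big)\tag{3}$$
IFO calls and $\tilde O(\kappa^3L\Delta/\epsilon^2)$ proximal calls.

*Proof Sketch.* The squared displacement in Lemma 5.1 absorbs the variance of the gradient estimator. Hence most iterations stay within radius $R$ and have a small gradient error, and Lemma 5.2 applies to them. ∎

### B. ProxSARAH-LM with uniform and independent sampling

**Corollary 5.3.1 (Complexity with uniform sampling).** Let $L_{\rm rms}^2=\frac1n\sum_iL_i^2$ and $b=\min\{n,\lceil\sqrt nL_{\rm rms}/\gamma\rceil\}$. The first term of (3) is $O(n+\sqrt nL_{\rm rms}\Delta/\epsilon^2)$.

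**Corollary 5.3.2 (Complexity with independent sampling).** Let $p_i=\min\{1,L_i/(\sqrt n\gamma)\}$. The first term of (3) is $O(n+\sqrt nL\Delta/\epsilon^2)$.

For a general $r$, Definition 2 does not quantify the neighborhood of minimality. For the penalties used in [2], we obtain a radius independent of $d$, $\epsilon$ and $\gamma$.

**Corollary 5.3.3 ($\ell_p$ regularization).** Let $r(x)=\mu\sum_j|x_j|^p$, with $\mu>0$, $0\le p<1$ and $0^0=0$. There are $R_0,C_p>0$, depending only on $p,\mu,L$, such that every $(\epsilon,\gamma)$-local minimizer $x$ satisfies
$$F(x+w)\ge F(x)-\epsilon\|w\|-\frac\gamma2\|w\|^2-\frac{\rho+C_p}6\|w\|^3\qquad(\|w\|\le R_0).$$

## VI. The Matching Lower Bound

**Theorem 6.1.** Let $n\ge1$ and $L\Delta/\epsilon^2\ge C\sqrt n$. There are $a>0$, a dimension $d$ polynomial in $L\Delta/\epsilon^2$, and a distribution over $L$-smooth quadratics $f_1,\dots,f_n$ with the following properties, where $r$ is the indicator of $[0,a]^d$.

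1. Every instance satisfies $F(0)-\inf F\le\Delta$.
2. Any randomized algorithm that knows $r$ and makes at most $c\sqrt nL\Delta/\epsilon^2$ IFO calls finds a point with $\operatorname{dist}(0,\hat\partial F(x))\le\epsilon$ with probability at most $1/4$.

*Proof Sketch.* We plant a chain of sparse vectors and mask its links with Gaussian matrices. The masks have little effect on sparse points, so every stationary point follows the chain to its end. They also prevent an algorithm from finding a vector before its predecessor. Further noise in the individual components makes each link cost $\Omega(n)$ calls. ∎

**Remark 1.** In the range of Theorem 6.1, Corollary 5.3.2 is optimal up to logarithms for fixed $\kappa$. It is optimal up to an absolute constant when $\sqrt n\ge\kappa^5\ell^8$.

**Remark 2.** Adding $\frac L2\sum_jx_j(a-x_j)$ to $r$ and subtracting it from every $f_i$ leaves $F$ unchanged. The bound therefore also holds for convex quadratic losses with a concave quantization penalty.

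## VII. Conclusion

For separable regularizers and a fixed curvature tolerance, approximate local minimizers have the same optimal oracle complexity as stationary points, up to logarithms. This answers the question raised in [2] for that class. The best dependence on $\kappa$ remains open, as does the extension to structured non-separable penalties such as the rank.

## Appendix

### A. The Escape-or-Certify Procedure

**Proof of Lemma 2.1.** (a) Integrating each $\mathcal P_j$ gives $h(z+u)\le h(z)+\langle x,u\rangle+\frac12u^\top\Theta u$ for small $u$. By the definition of $h$,
$$\eta r(x+w)\ge\langle z+u,x+w\rangle-\tfrac12\|x+w\|^2-h(z+u),$$
with equality at $u=w=0$. Take $u=\Theta^{-1}w$.

(b) For a finite convex function $\chi$ on $\mathbb R$, we have $\chi(1)+\chi(-1)-2\chi(0)=\int_{-1}^1(1-|s|)\,\chi''(ds)$. Apply this to each coordinate of $h$ along $z+su$, and discard the nonnegative singular part of $\chi''$. ∎

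**Proof of Theorem 4.1.** The matrix $J$ is diagonal with $0\preceq J\preceq2I$. Hence $B\preceq2I$ and $\frac38I\preceq N\preceq2I$. Almost surely every $u_j$ is nonzero, so the sampled derivatives exist.

*Good rounds.* Call one pass through steps 1–5 a round. It is good if
$$\|N^kg\|^2\ge\tfrac12\operatorname{tr}N^{2k},\qquad\|g\|^2\le d\ell,\qquad(SN^kg)_j^2\le\ell\,(SN^{2k}S)_{jj}\ \ \forall j,\tag{4}$$
and step 4, if reached, takes at most $7\ell/\lambda$ draws.

By Paley–Zygmund, each Gaussian vector satisfies the first inequality with probability at least $1/12$. The other two hold for all $\ell$ vectors except with probability $4d\ell e^{-\ell/2}$.

When step 4 is reached, Lemma 2.1(b) gives $\mathbb E\sum_j\theta_ju_j^2\le w^\top Sw+\lambda\delta^2/4$. Since $w^\top Sw\le\frac54\delta^2$, Markov's inequality shows that each draw succeeds with probability at least $\lambda/7$.

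A round is therefore bad with conditional probability at most $6de^{-\ell/12}$. Suppose that all rounds so far are good.

*End of a stage.* The sequence $i\mapsto g^\top N^ig$ is log-convex. By (4) and $\log(2d\ell)\le\ell$,
$$\frac{w^\top Nw}{\delta^2}\ge\Big(\frac{\|N^kg\|^2}{\|g\|^2}\Big)^{1/(2k)}\ge\|N\|(2d\ell)^{-1/(2k)}\ge\|N\|-\frac\ell k.$$
Thus $w^\top Bw/\delta^2\ge\lambda_{\max}(B)-\lambda/4$. A stage can end only if $B\preceq\lambda I$, so every stage starts with $B\preceq2\lambda I$.

*Size of an update.* Steps 2 and 4 give $\sum_j(J_{jj}-\theta_j)u_j^2\ge\lambda\delta^2/4$. Coordinates outside $U$ contribute at most $\lambda\|u\|^2/16\le\lambda\delta^2/8$. On $U$ we have $J_{jj}-\theta_j\le2$. Therefore
$$\omega:=\delta^{-2}\sum_{j\in U}u_j^2\in[\lambda/16,\,2].\tag{5}$$

*Decrease of the potential.* Put $q=2k+1$ and $Z=\operatorname{tr}N^q$. Let $\Pi$ be the coordinate projector onto $U$. Since $1/(3q)\le\lambda/16$, the updated matrix satisfies
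$$0\preceq N_+\preceq N-\frac{S\Pi S}{6q}=N^{1/2}(I-A)N^{1/2},\qquad A=\frac{N^{-1/2}S\Pi SN^{-1/2}}{6q}.$$
Here $0\preceq A\preceq I/q$, so $(I-A)^q\preceq I-qA/2$.

The Lieb–Thirring inequality [19] states that $\operatorname{tr}(X^{1/2}YX^{1/2})^q\le\operatorname{tr}X^qY^q$ for $X,Y\succeq0$ and $q\ge1$. Together with monotonicity of eigenvalues, it gives
$$Z_+\le\operatorname{tr}N^q(I-A)^q\le Z-\frac1{12}\sum_{j\in U}(SN^{2k}S)_{jj}.$$
By (4) and $Z\le2\operatorname{tr}N^{2k}$, we have $u_j^2\le4\ell\delta^2(SN^{2k}S)_{jj}/Z$. Hence
$$\log Z_+\le\log Z-\frac{\omega}{48\ell}.$$

At the start of a stage, $\log Z\le\log d+q\lambda\le18\ell$. Just before any update, $B$ has a positive eigenvalue, so $Z\ge1$. Counting the latest update separately, the values of $\omega$ in one stage sum to at most $864\ell^2+2\le900\ell^2$.

*Conclusion.* By (5), a stage has $O(\ell^2/\lambda)$ rounds, each costing $O(\ell^2/\lambda)$ products and proximal calls. This proves the cost bound. A union bound over $O(\ell^2/\alpha)$ rounds gives the stated probability.

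Since $\lambda>\alpha/2$, a returned direction has the required property. There are at most $\ell$ stages and $|s|\le1$, so $\|z'-z\|^2\le900\ell^3\delta^2$.

After the last stage, $B\preceq\alpha I$, and so
$$J\preceq S^{-1}+\alpha S^{-2}\preceq(1+\tfrac43\alpha)S^{-1}\prec2I.$$
Every diagonal entry has therefore been updated at least once, which means that $J=\mathcal P'(z')$. ∎

### B. ProxSARAH-LM with Arbitrary Sampling

Since $\eta\|H\|\le1/32$, the matrix $S$ is admissible for Algorithm 1. Also $\delta\le8\tau\le R$ and $2\rho R\le\gamma/8$. Let $\varphi=f-f(x)-\psi$. Then $\varphi(x)=0$, $\nabla\varphi(x)=e$, and $\nabla^2\varphi\preceq2LI$ everywhere. By (2),
$$-\tfrac34\gamma I\preceq\nabla^2\varphi(y)\preceq-\tfrac14\gamma I\qquad(\|y-x\|\le2R).\tag{6}$$

**Proof of Lemma 5.1.** We first show that every move $y\to y^+$ satisfies
$$\Phi(y^+)\le\Phi(y)-G-\frac{\|y^+-a\|^2}{8\eta}.\tag{7}$$

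Suppose that a direction is returned. We have
$$\eta\mathcal E(a)=\eta\psi(a)-\eta\langle\nabla\psi(a),a\rangle+\tfrac12\|a\|^2-h(a-\eta\nabla\psi(a)).$$
The first three terms form a quadratic with Hessian $S$. Thus
$$\eta[\mathcal E(y+w)+\mathcal E(y-w)-2\mathcal E(y)]=w^\top Sw-\Gamma(z,Sw)\le-\alpha\delta^2/8.$$
It follows that $\mathcal E(a)\le\mathcal E(y)-G\le\Phi(y)-G$. Since $\Phi(y^+)\le\mathcal E(a)-\frac3{8\eta}\|y^+-a\|^2$, inequality (7) holds.

Suppose instead that a certificate is returned, so that $a=y$. Comparing $y^+$ with $y$ in the proximal problem at $z'$ gives
$$\Phi(y^+)\le\Phi(y)-\frac3{8\eta}\|y^+-y\|^2+\frac\tau\eta\|y^+-y\|.$$
A move has $\|y^+-y\|>8\tau$, and $8\tau^2/\eta\ge G$, so (7) holds again.

The lemma is trivial for $K=0$. Otherwise let $a$ belong to the last move, and put $s=\|a-x\|\le2R$ and $t=\|y-a\|$. A non-convex proximal step can make $t$ large, so we use (6) between $x$ and $a$, and the global bound between $a$ and $y$:
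$$\varphi(y)\le\|e\|s-\tfrac\gamma8s^2+(\|e\|+\gamma s)t+Lt^2.$$
Sum (7) over the moves, and use $1/(8\eta)=6L$, $\gamma\le L$ and $st\le s^2/16+4t^2$. This gives
$$F(y)-F(x)+KG\le\|e\|(s+t)-\tfrac\gamma{32}(s+t)^2\le\tfrac{16}\gamma\|e\|^2-\tfrac\gamma{64}(s+t)^2.$$
Finally, $s+t\ge\|y-x\|$. ∎

**Proof of Lemma 5.2.** Define
$$\xi=\nabla f(\hat x)+\frac{z'-\hat x}\eta=\nabla\varphi(\hat x)+\frac{S(y-\hat x)+z'-z}\eta.$$
Condition 2 of Definition 2 holds by construction. Since $\|\hat x-x\|\le2R$, inequality (6) gives $\|\xi\|\le\|e\|+2\gamma R+11\tau/\eta\le\epsilon$.

Choose a diagonal $\Theta$ with $\mathcal P'(z')\prec\Theta\preceq(1+2\alpha)S^{-1}$. Then $\Theta^{-1}-S\succeq-2\alpha S\succeq-\frac18\eta\gamma I$. By Lemma 2.1(a) and (6), as $w\to0$,
$$\begin{aligned}F(\hat x+w)-F(\hat x)-\langle\xi,w\rangle&\ge\tfrac12w^\top\big[\nabla^2\varphi(\hat x)+(\Theta^{-1}-S)/\eta\big]w+o(\|w\|^2)\\&\ge-\tfrac7{16}\gamma\|w\|^2+o(\|w\|^2).\end{aligned}$$
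This proves condition 1. ∎

**Proof of Theorem 5.3.** Call a violation of (2), or of the conclusion of Theorem 4.1, a fault. For the analysis, discard the first faulty result and freeze the iterate at its current value from then on. Lemma 5.1 holds in every iteration of this modified process.

Let $K_t$ count the moves in iteration $t$, let $e_t=\nabla f(x_t)-\mathcal V_t$, and set
$$X=\sum_t\mathbb E\|x_{t+1}-x_t\|^2,\qquad Y=\sum_t\mathbb E\|e_t\|^2.$$
Each epoch starts with $e_t=0$. Within an epoch, $e_t-e_{t-1}$ is conditionally centered, with second moment at most $Q\|x_t-x_{t-1}\|^2$. Together with Lemma 5.1, this shows inductively that $X$ and $Y$ are finite. It also gives
$$Y\le(m-1)QX\le\gamma^2X/2048.$$
Summing Lemma 5.1 now yields
$$G\,\mathbb E\sum_tK_t+\frac\gamma{128}X\le\Delta,\qquad Y\le\frac{\gamma\Delta}{16}.$$

Each iteration has at most one call to Algorithm 1 that produces no move. The expected number of calls is thus at most $T+\Delta/G=O(\ell^3\kappa L\Delta/\epsilon^2)$. A fault occurs with probability at most $(2T+\Delta/G)e^{-\ell/20}\le0.01$.

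The expected fraction of iterations with $\|x_{t+1}-x_t\|>R$ or $\|e_t\|>\epsilon/2$ is at most
$$\frac1T\Big(\frac X{R^2}+\frac{4Y}{\epsilon^2}\Big)\le0.04.$$
If no fault occurs, every other iteration has a candidate, which is valid by Lemma 5.2.

Gradient estimation costs at most $n+(T-1)(2b+n/m)$ calls in expectation. This is bounded by the first term of (3). Each call to Algorithm 1, together with the following move, needs $O(\ell^4\kappa^2)$ proximal calls and products with $\hat H$. Each product costs $O(\min\{n,\kappa^2\ell\})$ IFO calls. Markov's inequality gives the stated costs except with probability $0.05$. ∎

**Proof of Corollaries 5.3.1 and 5.3.2.** For uniform sampling, $Q\le L_{\rm rms}^2/b$, and $Q=0$ when $b=n$. For independent sampling, $b\le\sqrt nL/\gamma$ and $Q\le\gamma L/\sqrt n$. Substitute these in (3). ∎

**Proof of Corollary 5.3.3.** Let $\vartheta=(2\eta\mu(1-p))^{1/(2-p)}$, and consider the scalar proximal problems in condition 2. If $x_j\ne0$, the first-order condition and comparison with $0$ give $|x_j|\ge\vartheta$. If $x_j=0$, comparison with $\pm\vartheta$ gives
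$$|\nabla_jf(x)-\xi_j|\le g_0:=\vartheta/(2\eta)+\mu\vartheta^{p-1}.$$
Choose $R_0\le\vartheta/2$ with $\mu R_0^{p-1}\ge g_0+LR_0$. Split $w=w'+w''$ into its parts on and off the support of $x$.

Restricted to the support, $F-\langle\xi,\cdot\rangle$ has zero gradient and Hessian at least $-\gamma I$ at $x$. Within radius $R_0$, its Hessian is $(\rho+C_p)$-Lipschitz with $C_p=2\mu(\vartheta/2)^{p-3}$. Taylor's theorem therefore bounds the effect of $w'$.

Adding $w''$ changes $F-\langle\xi,\cdot\rangle$ by at least $\sum_j(\mu|w_j''|^p-(g_0+LR_0)|w_j''|)\ge0$. The result follows from $\langle\xi,w\rangle\ge-\epsilon\|w\|$. ∎

### C. The Lower Bound

Symbols introduced in this appendix are local to it.

**Construction.** We choose absolute constants $\Lambda$, $p$ and $c_1$, in that order. For $T\ge2$, let
$$M=1+\lfloor c_1n\rfloor,\quad N=(T-1)M,\quad D=\lceil CN\log(2N)\rceil,\quad k=pD.$$
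Write $x=(x_1,\dots,x_T)$ with $x_t\in\mathbb R^D$, and let $r$ be the indicator of $[0,1]^{TD}$. Draw the following independently:

- vectors $u_t\in\{0,1\}^D$ with Bernoulli$(p)$ entries;
- $D\times D$ matrices $W_t$ with $\mathcal N(0,32/D)$ entries;
- $D\times D$ matrices $W_{t,i}$ with $\mathcal N(0,32n/D)$ entries.

Put $\bar u_t=(u_t-p\mathbf 1)/\sqrt k$, so that $\|\bar u_t\|^2\le1/p$. Let $A_t=W_t+\bar u_{t+1}\bar u_t^\top$ and
$$f_i(x)=\sum_{t=1}^T\Big[\frac{\mathbf 1^\top x_t}8+\frac{\Lambda(\mathbf 1^\top x_t)^2}{2D}\Big]-\langle u_1,x_1\rangle-\sum_{t<T}x_{t+1}^\top(A_t+W_{t,i})x_t.$$

The matrix $Z_t=W_t+\frac1n\sum_iW_{t,i}$ has $\mathcal N(0,64/D)$ entries. Call an instance *regular* if, for all $t$ and $i$:

1. $0.9k\le\|u_t\|_1\le1.1k$;
2. $\|W_t\|,\|Z_t\|\le C$ and $\|W_{t,i}\|\le C\sqrt n$;
3. $|y^\top Z_ty'|\le C_0D\sigma^{4/3}$ whenever $\sigma\in[p,1]$ and $y,y'\in[0,1]^D$ have $\ell_1$ norm at most $\sigma D$.

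An instance is regular with probability at least $1-CnTe^{-cD}$, with $C_0$ independent of $p$. The first two properties follow from standard concentration bounds.

For the third, let $s=\lceil\sigma D\rceil$. The polytope $\{y\in[0,1]^D:\|y\|_1\le s\}$ has at most $(eD/s)^s$ vertices, all binary. For a pair of vertices, $y^\top Z_ty'$ has variance at most $64s^2/D$. Except with probability $2e^{-s}$, all these values are at most $8\sqrt6\,D(s/D)^{3/2}\sqrt{\log(eD/s)}\le C_0D\sigma^{4/3}$ in absolute value. Sum over the integers $s\ge k$.

Choose $\Lambda$ so that $2C_0\sigma^{4/3}\le\sigma/16+\Lambda\sigma^2$ for all $\sigma\ge0$.

**Lemma C.1.** Let $p$ be sufficiently small, and let $\epsilon_0=k/(50\sqrt D)$. On a regular instance, $\operatorname{dist}(0,\hat\partial F(x))\le\epsilon_0$ implies $\langle\bar u_T,x_T\rangle^2>p\|x_T\|^2$.

*Proof.* Stationarity gives
$$\langle\nabla_tf(x),y\rangle\ge-k/50\qquad\text{whenever }x_t+y\in[0,1]^D.\tag{8}$$
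Put $\sigma_t=\|x_t\|_1/D$ and $a_t=\langle\bar u_t,x_t\rangle/\sqrt k=\langle u_t,x_t\rangle/k-\sigma_t$. Then $-\sigma_t\le a_t\le1.1$. With out-of-range terms omitted,
$$\nabla_tf=(\tfrac18+\Lambda\sigma_t)\mathbf 1-1_{\{t=1\}}u_1-(a_{t-1}+a_{t+1})(u_t-p\mathbf 1)-Z_{t-1}x_{t-1}-Z_t^\top x_{t+1}.$$

Let $\sigma=\max_t\sigma_t$. If $\sigma\ge p$, apply (8) with $y=-x_t$ at a maximizing block. This gives $\sigma/8+\Lambda\sigma^2-2C_0\sigma^{4/3}\le3p$. In either case, $\sigma\le48p$.

We now prove $a_t\ge1/2$ by induction on $t$. Take $y=u_t\circ(\mathbf 1-x_t)$ and $\beta=\|y\|_1/k\le1.1$. Use the linear term when $t=1$, and $a_{t-1}\ge1/2$ otherwise. For small $p$,
$$\frac{\langle\nabla_tf,y\rangle}k\le\beta\Big[\frac18+48\Lambda p-(1-p)\Big(\frac12-48p\Big)\Big]+\frac{2C_0(48p)^{4/3}}p\le-\frac\beta4+\frac1{50}.$$
By (8), $\beta\le0.16$, so $a_t\ge0.9-0.16-48p\ge1/2$.

Thus $\langle\bar u_T,x_T\rangle^2\ge k/4$, while $\|x_T\|^2\le48k$. It suffices to take $p<1/192$. ∎

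**Queries.** Fix the algorithm's random seed and reveal $u_1$ to it. Answer a query $(i,x)$ with $(A_t+W_{t,i})x_t$ and $(A_t+W_{t,i})^\top x_{t+1}$ for all $t$. This simulates either kind of IFO call.

Divide $N$ queries into $T-1$ rounds of $M$ queries each. Let $\Pi_t$ project onto the span of the $t$-th blocks of the queries so far, including the current one. A query in round $j$ *exposes* a block $t>j$ if $\|\Pi_t\bar u_t\|^2>p$.

We use two elementary Gaussian facts.

**(G1)** Suppose that a matrix $W$ with independent $\mathcal N(0,\varsigma^2)$ entries is probed adaptively from both sides. Orthonormalize each probe against the earlier probes on the same side. The answer to a new probe $v$ is determined by the past and by $\Pi Wv$, where $\Pi$ projects away from the earlier probes on the other side. Given the past, $\Pi Wv$ has the law of $\varsigma\Pi g$ for a fresh standard Gaussian $g$. This follows by induction from rotation invariance.

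**(G2)** Suppose that two experiments differ only in the conditional means of such observations, by shifts whose squared norms always sum to at most $K\varsigma^2$. Their likelihood ratio has second moment at most $e^K$. By Cauchy–Schwarz, $\Pr(\mathcal B)^2\le e^K\Pr'(\mathcal B)$ for every event $\mathcal B$.

**Lemma C.2.** For sufficiently small $c_1$, the probability that any query exposes a block is at most $NTe^{-cD}$.

*Proof.* Fix a query in round $j$ and a block $t>j$. Let $\mathcal B$ be the event that this is the first exposing query and that it exposes $t$. Stop the experiment before answering it.

*Step 1: cut link $j$.* Let $\Pi_j^0$ and $\Pi_{j+1}^0$ be the projectors just before round $j$. Define an experiment $\Pr'$ that answers round $j$ using
$$A_j-(I-\Pi_{j+1}^0)\bar u_{j+1}\bar u_j^\top(I-\Pi_j^0)$$
in place of $A_j$. The subtracted matrix annihilates all earlier probes and has norm at most $1/p$.

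Condition on everything except $W_{j,1},\dots,W_{j,n}$, and apply (G1) to each of these matrices. At most $2(M-1)\le2c_1n$ observations, of variance $32n/D$, are shifted. By (G2),
$$\Pr(\mathcal B)^2\le e^{c_1D/p^2}\,{\Pr}'(\mathcal B).\tag{9}$$

*Step 2: freeze the coefficients.* Under $\Pr'$, condition on everything except $u_t$, $W_{t-1}$ and $W_t$. Omit the last matrix if $t=T$. By (G1), the answers can be computed from at most $4N$ observations of the form
$$s\,\bar u+\sqrt{32/D}\,g.$$
Here $\bar u$ is the planted vector at one end of link $t-1$ or link $t$. The coefficient $s$ is the inner product of the orthonormalized probe with the planted vector at the other end. It is zero for redundant probes, and for the cut link during round $j$.

On $\mathcal B$, the coefficients multiplying $\bar u_t$ have squared sum at most $2p$. Indeed, block $t+1$ has not been exposed, so it contributes at most $p$. The same holds for block $t-1$ if $t-1>j$. If $t-1=j$, only earlier rounds contribute, and block $j$ was not exposed in those rounds.

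Round every coefficient toward zero to a multiple of $1/D$. Since $|s|\le p^{-1/2}$, there are at most $e^{CN\log D}$ resulting sequences. Fix one, $\hat s$, that satisfies the bound $2p$. Let $\Pr_{\hat s}$ be the experiment that uses these fixed coefficients.

Consider also the experiment that uses each true coefficient when it rounds to the prescribed value, and the prescribed value otherwise. It agrees with $\Pr'$ on the event that the sequence rounds to $\hat s$. Applying (G2) to it and $\Pr_{\hat s}$, with $K\le N/(8pD)\le1$, gives
$${\Pr}'(\mathcal B,\ \text{rounded sequence}=\hat s)^2\le e\,{\Pr}_{\hat s}\big(\|\Pi_t\bar u_t\|^2>p\big).\tag{10}$$

*Step 3: a product posterior.* Under $\Pr_{\hat s}$, the coordinates of $u_t$ pass through independent, non-adaptive Gaussian channels. Each has squared signal-to-noise ratio at most $2pD/(32k)=1/16$.

For one coordinate, let $\mathcal L$ be the likelihood ratio of the value 1 against the value 0, and let $\mathbb E_0$ denote expectation under the value 0. Then $\mathbb E_0(\mathcal L-1)^2\le e^{1/16}-1\le1/8$. The posterior probability $\pi$ of the value 1 satisfies
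$$\mathbb E(\pi-p)^2=\mathbb E_0\frac{p^2(1-p)^2(\mathcal L-1)^2}{1-p+p\mathcal L}\le\frac{p^2}8.$$
By Hoeffding's inequality, the posterior mean $\mu$ of $\bar u_t$ has $\|\mu\|^2\le p/4$, except with probability $e^{-p^4D/32}$.

Given all the observations, $\Pi_t$ is fixed and has rank at most $N$. The coordinates of $\bar u_t-\mu$ are then independent and centered, with ranges of length $1/\sqrt k$. Hoeffding's inequality on a $\frac12$-net gives $\|\Pi_t(\bar u_t-\mu)\|\le\sqrt p/2$, except with probability $5^Ne^{-p^2D/8}$.

Insert these bounds in (10) and sum over $\hat s$. If the constant in $D$ is large enough, then $\Pr'(\mathcal B)\le e^{-c_2D}$, where $c_2$ depends only on $p$. Take $c_1=p^2c_2/2$ in (9), and sum over the query and the block. ∎

**Proof of Theorem 6.1.** Consider an algorithm making fewer than $N$ calls, and treat its output as query number $N$. On a regular instance, an $\epsilon_0$-stationary output exposes block $T$ by Lemma C.1. Condition the distribution on regularity. By Lemma C.2, the success probability is at most $1/4$ when the constant in $D$ is large enough.

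Regular instances satisfy $\|\nabla^2f_i\|\le C_1\sqrt n$ and $F(0)-\inf F\le C_1TD$. Replace $f_i(x)$ by $(a\epsilon/\epsilon_0)f_i(x/a)$ and the box by $[0,a]^{TD}$, where $a=C_1\sqrt n\,\epsilon/(L\epsilon_0)$. The components become $L$-smooth, and the tolerance becomes $\epsilon$. Since $\epsilon_0^2=p^2D/2500$, the initial gap is at most $C_2T\sqrt n\,\epsilon^2/L$.

Take $T=\lfloor L\Delta/(C_2\sqrt n\,\epsilon^2)\rfloor\ge2$. Then the gap is at most $\Delta$, the dimension $TD$ is polynomial in $L\Delta/\epsilon^2$, and
$$N\ge c_1nT/2=\Omega(\sqrt n\,L\Delta/\epsilon^2).\qquad∎$$
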